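# From Two States to Ten: The Approximability of Finite-horizon Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what fraction of the optimal reward an efficient policy can guarantee in a finite-horizon *restless bandit* (RB) with heterogeneous agents. For two-state agents we give a *polynomial-time approximation scheme*: for every fixed $\varepsilon>0$, it earns a $1-\varepsilon$ fraction of the optimal adaptive reward. The number of agents, budget, horizon, initial states and transition probabilities are arbitrary, and no mixing or indexability condition is imposed. We also show that the standard LP relaxation of a two-state RB is tight up to a universal constant for every budget $B$, and up to $1-O(\sqrt{\log B/B})$ as $B$ grows, uniformly in the horizon. In contrast, with ten states per agent and one pull per round, no polynomial-time policy guarantees any constant fraction unless the randomized Exponential Time Hypothesis fails. Under that hypothesis, the constant-factor conjecture of Xu et al. (2025) is false for heterogeneous multi-state agents.

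## 1 Introduction

In a restless bandit, a planner watches $M$ independent Markovian agents and may intervene on $B$ of them in each round (Whittle, 1988). When the number of states per agent is unbounded, even deciding whether the optimal reward is positive is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999; see Guha et al., 2010). Most guarantees are therefore *asymptotic*: $M$ and $B$ grow together while the horizon or the mixing times stay fixed.

Applications such as patient outreach often lie outside this regime. Each agent has few states, typically "good" and "bad", but the agents differ from one another and the budget may be small. Xu et al. (2025) make the case for *non-asymptotic* guarantees in this setting. They show that a greedy policy is optimal for identical two-state agents, and that this fails with heterogeneous agents or a third state. Their Remark 3.2 conjectures that suitably designed greedy policies still achieve a constant factor in these more general settings.

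We study the underlying question: what can *any* efficient policy guarantee? Our contributions are threefold.

- **A Horizon-free LP Guarantee.** For two-state agents, a rounding of the LP relaxation earns a universal constant fraction of its value, and the fraction tends to one as $B$ grows (Theorem 3.1).
- **An Approximation Scheme for All Two-state Instances.** A $1-\varepsilon$ fraction of the optimum is achievable in polynomial time for every budget, including $B=1$ (Theorem 4.1). This is our main result.
- **Inapproximability with a Fixed Number of States.** With ten states, no efficient policy, greedy or otherwise, achieves a constant factor (Theorem 5.1).

### 1.1 Additional Related Work

**Asymptotic Optimality.** Index and LP-based policies are asymptotically optimal under various conditions (Weber and Weiss, 1990; Brown and Smith, 2020; Gast et al., 2021; Ghosh et al., 2023). The general finite-horizon bounds are additive and deteriorate with the horizon. Average-reward results for fully heterogeneous agents assume mixing and a budget proportional to $M$ (Zhang et al., 2025; Narasimha and Gast, 2025).

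**Approximation Algorithms.** Constant factors are known for machine replenishment (Munagala and Shi, 2008) and for hidden two-state channels and "monotone" bandits (Guha et al., 2010). The closest approximation schemes concern queues. Segev (2022) gives a quasi-polynomial scheme for one server facing customers who leave and never return. AmaniHamedani et al. (2025) treat matching queues with a common abandonment rate. We know of no earlier scheme for general two-state RBs, and of no earlier inapproximability result with a fixed number of states.

**Borrowed Techniques.** Letting real agents follow virtual copies is the idea behind Follow-the-Virtual-Advice (Hong et al., 2023). Rounding to polylogarithmically many types follows Segev (2022). We also use linear grouping (Fernandez de la Vega and Lueker, 1981), sparse sampling (Kearns et al., 2002), and a moment argument in the style of Khas'minskii (1959). Our reduction realizes the conflict graph of Feige et al. (1996).

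## 2 Finite-horizon Restless Bandits and a Reformulation with Discards

### 2.1 Restless Bandits

Agent $m\in[M]$ has transition matrices $P_0^m$ (passive) and $P_1^m$ (pulled), rewards $R^m(s)\ge0$, and an initial state. The data are known rational numbers, and states are observed. The optimal value is

$$
\mathrm{OPT}=\max_{\pi}\ \mathbb E_\pi\Big[\sum_{m=1}^M\sum_{t=0}^{T-1}R^m(s_t^m)\Big]
\quad\text{s.t.}\quad \sum_{m=1}^M a_t^m\le B\ \text{ in every round.}\tag{1}
$$

We assume $B\ge1$ and $T\ge2$. Xu et al. require exactly $B$ pulls per round. Theorems 4.1 and 5.1 hold for both versions.

Imposing the budget only in expectation, in each round, gives the usual linear program over state-action probabilities. Its value satisfies $\mathrm{LP}\ge\mathrm{OPT}$, and its solution is one randomized Markov policy per agent.

A policy runs in *polynomial time* if its total computation is polynomial in $T$ and the input length. Real numbers in our algorithms are needed only to polynomially many bits.

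### 2.2 Two-state Agents and Discards

After relabeling states and subtracting a constant, a two-state agent earns $0$ in the *bad* state $0$ and its *weight* $w\ge0$ in the *good* state $1$. Restoring the constant can only improve an approximation ratio. Write

$$u_a=P_a(0,1),\qquad d_a=P_a(1,0).$$

We call these transitions a *birth* and a *death*. A maximal run of good rounds is a *spell*.

We give the planner one extra move. Before the reward of a round is collected, it may *discard* any good agent, making it bad.

**Lemma 2.1 (Discards Are Free).** *Suppose $u_1\ge u_0$ and $d_1\le d_0$. A policy with discards can be run efficiently without discards, making the same pulls, so that no agent's expected reward decreases.*

The hypothesis is no restriction. Replace $P_1(s,1)$ by $\max_aP_a(s,1)$. A policy for the new instance runs on the old one by withholding harmful pulls. Conversely, random discards imitate the old transitions. Thus OPT and LP are unchanged, and from now on we assume $u_1\ge u_0$ and $d_1\le d_0$ and allow discards.

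We drive each transition by a uniform variable $U$: the next state is good iff $U<P_a(s,1)$. The planner can sample $U$ given the observed transition and feed it to a simulated, or *virtual*, agent. A real agent *shadows* a virtual one if it takes the same actions, shares $U$, and is discarded whenever the virtual agent is bad.

## 3 Near-Optimality of the LP Relaxation

Suppose all agents follow their LP policies independently. The budget will occasionally be exceeded, and one refused pull can end a spell that would have lasted almost $T$ rounds. Algorithm 1 protects such spells with reservations.

> **Algorithm 1: Random-Clock Rounding** (parameters $p,\gamma\in(0,1]$ and $K\ge1$)
>
> 1. Keep each agent independently with probability $p$. A kept agent draws $\sigma\in[0,\gamma]$ and $\psi\in[0,1)$ uniformly, and sets $\varphi(t)=\lfloor(1+\sigma)t+\psi\rfloor$.
> 2. Each kept agent has a virtual copy that follows its LP policy for $T$ rounds. In real round $t$, the copy executes its round $\varphi(t)$ and shares $U$ with the real agent. Virtual rounds outside the range of $\varphi$ are *skipped*, meaning simulated privately. The real agent is discarded whenever its copy is bad.
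> 3. A copy *claims* from the $\lceil K/d_0\rceil$-th pull of a spell until that spell ends (never, if $d_0=0$). It *demands* whenever it is pulled or claims.
> 4. If at most $B$ copies demand in a real round, carry out all their pulls, and give each claiming copy a reservation for the rest of its spell. Otherwise carry out only the pulls of copies that hold reservations.

**Theorem 3.1 (LP Guarantee).** *On every two-state instance of (1), Algorithm 1 with suitable parameters earns at least $\mathrm{LP}/288$ in expectation. As $B\to\infty$, it earns at least $\big(1-O(\sqrt{\log B/B})\big)\mathrm{LP}$, where the implied constant is universal.*

**Theorem 3.1 Proof Sketch.** A claim follows at least $K/d_0$ pulls and contains at most $1/d_0$ passive rounds in expectation. Claims therefore waste a $1/K$ fraction of the budget on average. The random clocks turn this average into a bound for every round. The proof is in Appendix B.

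**Remark 3.2 (Why Not One-step Greedy?).** Let $B=1$, let all weights be one, and let all agents start bad. Suppose agent 1's next state equals its action, while the others have $u_1=1/2$ and $u_0=d_0=d_1=0$. The one-step greedy policy always pulls agent 1 and earns less than $T$. The optimum is at least $(M-1)(T-O(M))$.

## 4 An Approximation Scheme for Two-state Agents

For small budgets the LP need not be nearly tight, so we compare directly with the optimal policy.

**Theorem 4.1 (Approximation Scheme).** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time policy whose expected reward is at least $(1-\varepsilon)\mathrm{OPT}$ on every two-state instance.*

**Theorem 4.1 Proof Sketch.** By Theorem 3.1 we may take $B$ constant. We shrink the joint state space in four steps.

1. Agents of small weight matter only through repairs. They can be pooled into $O(\log T)$ surrogate agents.
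2. Agents of large weight are rounded to polylogarithmically many types.
3. Under any policy, more than $O(\log\log MT)$ of these agents are rarely good at once, apart from initial spells. We cancel births beyond this cap. The loss is small because a missing agent is soon replaced by another of its type.
4. Initial spells are converted into an uncontrolled process with few updates, which we handle by sampling.

What remains is a dynamic program of polynomial size. The proof is in Appendix C.

## 5 Hardness for Ten-state Agents

The randomized Exponential Time Hypothesis (ETH) states that randomized algorithms for 3SAT need time exponential in the number of variables.

**Theorem 5.1 (Inapproximability).** *Consider instances with ten states per agent, $B=1$, and rewards in $\{0,1\}$. Fix any $c,\zeta\in(0,1)$.*

1. *Under randomized ETH, no policy running in time $\exp\big(O((\log MT)^{2-\zeta})\big)$ always earns $c\cdot\mathrm{OPT}$ in expectation. In particular, no polynomial-time policy does.*
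2. *If $T$ is written in binary, approximating OPT within a factor $c$ is NP-hard.*

**Theorem 5.1 Proof Sketch.** Each agent represents a labeling of one edge of a Label Cover instance, and must survive one scheduling test per endpoint. The label sets the length of its jobs. Agents with equal labels can share the single pull, while agents with different labels almost never both survive. A horizon $T$ has room for about $\log^{2-o(1)}T$ tests that do not interfere. The proof is in Appendix D.

**Discussions.** Heterogeneity alone is no obstacle to near-optimal planning, but heterogeneity with a few more states is. Our results concern known dynamics and the total reward in (1), rather than the improvement over never intervening. The hardness result also applies to efficient learners. The exponent in Theorem 4.1 grows very quickly with $1/\varepsilon$, so the scheme is not a practical algorithm. The cases of three to nine states remain open.

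# Appendix

## A Technical Details in Section 2

**Proof of Lemma 2.1.** Run the policy on a virtual agent $z_t$. The real agent $x_t$ takes the same actions and shares $U$, but is never discarded.

Put $\rho_a=P_a(1,1)-P_a(0,1)$, $\rho^+=\max\{0,\rho_0,\rho_1\}$ and $\rho^-=\max\{0,-\rho_0,-\rho_1\}$. Then $\rho^++\rho^-\le1$. Indeed, if both are positive, their sum is $|(d_0-d_1)-(u_1-u_0)|\le1$.

Let $e_t=\Pr(x_t<z_t)$ and $f_t=\Pr(x_t>z_t)$. Discards only lower $z_t$, so $e_0=0$ and $e_{t+1}\le\rho^+e_t+\rho^-f_t$. If $\rho^+=1$, then $e_t\equiv0$. Otherwise summing gives $(1-\rho^+)\sum_t e_t\le\rho^-\sum_t f_t$. In both cases $\mathbb E\sum_t(x_t-z_t)=\sum_t(f_t-e_t)\ge0$. ∎

**Lemma A.1 (Occupancy).** *A two-state chain with birth probability $a$ and death probability $d$ is good for at least $\frac T3\cdot\frac{a}{a+d+2/T}$ of the $T$ rounds in expectation.*

*Proof.* Let $\rho=1-a-d$. Starting good adds $\sum_{t<T}\rho^t\ge0$, so assume the chain starts bad. It is then good at time $t$ with probability $a\sum_{j<t}\rho^j$. If $\rho<0$, this is at least $a/(a+d)$ for odd $t$. If $\rho\ge0$, it is at least $a/(a+d+1/t)$, which we use for $t\ge T/2$. In both cases there are $\lfloor T/2\rfloor\ge T/3$ such rounds. ∎

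## B Technical Details in Section 3

**Proof of Theorem 3.1.** Holders of reservations always demand, and reservations are issued only when at most $B$ copies demand. Hence the budget is respected. The virtual copies are mutually independent and independent of the clocks.

*Congestion.* Fix $t\ge1$. We have $\varphi(t)\le2t$, and $\Pr(\varphi(t)=s)\le1/(\gamma t)$ for every $s$. The LP policies make at most $B(2t+1)\le3Bt$ expected pulls in rounds $0,\dots,2t$. Each claim requires at least $K/d_0$ pulls and contains at most $1/d_0$ passive rounds in expectation. So the expected number of passive claiming rounds up to time $2t$, over all agents, is at most $3Bt/K$.

The clocks are identically distributed. Hence the expected number of demands in real round $t$ is at most

$$pB\big(1+3/(\gamma K)\big).\tag{B.1}$$

This also holds at $t=0$. Let $q$ bound, for every agent and round, the probability that at least $B$ *other* copies demand. This event is independent of the agent's own randomness.

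*Reward.* A virtual round $s$ is skipped iff $[s-\psi,s-\psi+1)$ contains no multiple of $1+\sigma$. This has probability at most $\gamma$.

Condition on the trajectory of a kept copy that is good in round $s$. The real agent collects the corresponding reward unless one of the following happens.

- Round $s$, or the round of the spell's birth, is skipped. This has probability at most $2\gamma$.
- The pull at the birth is refused, or the first request for a reservation is refused. This has probability at most $2q$.
- A pull before the claim is refused and the real agent dies as a result. There are fewer than $K/d_0$ such pulls, so this has probability at most $qK$.

The policy therefore earns at least $p\,(1-2\gamma-(K+2)q)\,\mathrm{LP}$.

Take $\gamma=1/6$, $K=6$ and $p=1/96$. By (B.1) and Markov's inequality, $q\le4p$, which gives $\mathrm{LP}/288$. For large $B$, take $\gamma=1/B$, $K=3B^2$ and $p=1-C\sqrt{\log B/B}$. For a large constant $C$, the Chernoff bound gives $q\le B^{-3}$. ∎

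## C Technical Details in Section 4

We first treat problem (1). The equality constraint is handled in Section C.6.

By Theorem 3.1 we may assume that $B$ is constant. Scale the weights so that $\mathrm{LP}=T$ (the case $\mathrm{LP}=0$ is trivial). Then

$$\text{every policy earns at most }T,\qquad \mathrm{OPT}\ge T/288.\tag{C.1}$$

Let $n=MT$. We assume that $n$ is large, since otherwise we can solve the instance exactly. The notation $O(\cdot)$ hides constants depending on $B$ and $\varepsilon$, and polylog means $(\log n)^{O(1)}$.

A loss is *small* if it is at most $c_B\varepsilon$ times the larger of $T$ and the reward being simulated, where $c_B$ depends only on $B$. A change of instance is *harmless* if policies can be simulated with small loss in both directions:

- *forward*, running a policy for the old instance on the new one;
- *backward*, running a policy for the new instance on the old one, in polynomial time.

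Virtual agents without a real partner are simulated privately. It suffices to make a bounded number of harmless changes and solve the result with small loss, because $\varepsilon$ may be chosen after $B$.

### C.1 Light Agents

Let $\eta\le1/4$ be a constant fixed below, with $1/\eta$ an integer. An agent is *light* if $w\le\lambda:=\varepsilon\eta$, and *heavy* otherwise.

First replace $d_1$ by $d_0$ for every light agent. Backward, this is imitated by discards. Forward, let the new agent shadow the old one, and let $e_t$ be the probability that they differ. Then

$$e_{t+1}\le(1-d_0)e_t+d_0\Pr(a_t=1).$$

So $\sum_te_t$ is at most the expected number of pulls, and the total loss is at most $\lambda BT$.

For a light agent, write

$$u=u_0,\quad d=d_0,\quad\delta=u_1-u_0,\quad\rho=1-u-d,\quad\theta=\max\{u+d,1/T\},\quad r=w\delta/\theta.$$

Call a pull in the bad state an *attempt*. Given the past, the mean of $s_{t+1}$ is $u+\rho s_t$, plus $\delta$ if there is an attempt. Hence the agent's expected reward equals its passive reward plus

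$$c(t)=w\delta\sum_{j<T-1-t}\rho^j\in[0,2r]\tag{C.2}$$

times the probability of an attempt in round $t$, summed over $t$. To *retire* an agent is to leave it passive forever, so that its reward is a constant.

**Lemma C.1 (Bounded Total Weight).** *With small loss, we can retire light agents so that the remaining ones have $\theta<\eta$ and total weight at most a constant $C_1$ independent of $\eta$.*

*Proof.* Retire the agents with $r\le\varepsilon$, losing at most $2\varepsilon BT$. Retire those whose passive reward is at least $(1-\varepsilon)wT$, losing at most $2\varepsilon T$ by (C.1). Each remaining agent has *load* $\kappa:=\theta/\delta=w/r<\eta$, so $\theta<\eta$.

*Agents with $r>24$.* Let $S=\max\{1,\sum\kappa\}$, summing over these agents. In each round, pull at most one of them, choosing each with probability $\kappa/S$. By Lemma A.1, each is good for at least $T/(12S)$ rounds. So $\sum w\le12S$. Since $\sum\kappa\le\sum w/24$, we get $\sum w\le12$.

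*Agents with $r\le24$.* Ignore attempts in rounds with $1\le t<\varepsilon T$ or $T-1-t<\varepsilon T$. Since $c(T-1)=0$, this loss is small. On the other rounds, $c(t)\le48$, and $c$ changes by at most $48/(\varepsilon T)$ per round. So the agents split into $F$ *families*, where $F$ depends only on $\varepsilon$, whose members share an initial state and have values $c(t)$ within $\varepsilon$ on these rounds.

Let $q(t)$ be the probability that a passive agent is bad at time $t$. Its time average exceeds $\varepsilon$.

- If the agent starts good, $q$ is increasing and concave. So $q(t)\ge\varepsilon^2$ for $t\ge\varepsilon T$, and no attempt is possible at $t=0$.
- If it starts bad, then $q(t)=q_\infty+(1-q_\infty)\rho^t$. Either $q_\infty\ge\varepsilon/2$ or $(u+d)T\le2/\varepsilon$.

In all rounds that matter, therefore, $q(t)\ge2\xi:=e^{-4/\varepsilon}$.

Suppose a family has total load above a constant $C_0$. Keep a subfamily with load in $[C_0,C_0+1]$ and retire the rest. In each round, *offer* each kept agent independently with probability $\xi\kappa$. Simulate the whole family privately, and answer its attempts by attempts on distinct offered bad agents.

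To see that enough are available, define an indicator $Y_t$ for each kept agent. Let $Y_0=1$ iff it starts bad. Let $Y_{t+1}=1$ iff either $Y_t=1$ and $U\ge u+\delta\mathbb I\{\text{offered}\}$, or $Y_t=0$, it is not offered, and $U\ge1-d$. Then $Y_t=1$ implies that the agent is bad, and these processes are independent across agents. Also

$$\mathbb EY_{t+1}\ge\rho\,\mathbb EY_t+d-\xi\theta,$$

so $\mathbb EY_t\ge q(t)-\xi\ge\xi$.

The number of offered agents with $Y_t=1$ is thus a sum of independent indicators with mean at least $\xi^2C_0$. For large $C_0$ it is below $B$ with probability at most $\varepsilon/F$. By (C.2), the loss over all families is small. Since $w=r\kappa$, we may take $C_1=12+24F(C_0+1)$. ∎

Now fix $\eta\le\varepsilon/C_1$. For each remaining light agent, choose $\hat\theta\in[\theta,2\theta)$ of the form $2^j/T$. Round $u$ down and $d$ up to multiples of $\eta\hat\theta$, keeping $\delta$.

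Backward, this is imitated by discards. Forward, shadowing gives $e_{t+1}\le\rho e_t+\eta\hat\theta$. So $e_t\le2\eta$, and the loss is at most $2\eta C_1T$.

A *class* consists of the agents with the same $u$, $d$ and initial state. There are $O(\log T)$ classes, and each has $\beta:=u+d\le2\eta$. From here on, $\rho$ and $\theta$ refer to the rounded values.

**Lemma C.2 (Pooling).** *Let $\mathcal P,\mathcal P'$ be sets of agents of one class. Suppose all weights are at most $\omega=\eta^2W_0$, the total weights $W,W'$ lie in $[W_0,W_0+\omega]$, and $\min_{\mathcal P'}w\delta\ge\max_{\mathcal P}w\delta$. Then $\mathcal P'$ can simulate $\mathcal P$ with no extra pulls in any round, losing at most $c_B\eta W_0T$.*

*Proof.* Simulate $\mathcal P$ privately. Answer its attempts by attempts on distinct bad agents of $\mathcal P'$, as far as these exist. Carry out each answer with the probability that equalizes the two values of $w\delta$.

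Let $\Delta_t$ be the good weight in $\mathcal P$ minus the good weight in $\mathcal P'$. Put $b=\beta W'+(B+1)\omega$ and $D_t=(\Delta_t-b)^+$, so $D_0=0$.

If all attempts are answered, the conditional mean of $\Delta_{t+1}$ is

$$\rho\Delta_t+u(W-W')\le b+\rho D_t.$$

Otherwise $\mathcal P'$ has fewer than $B$ bad agents, and the conditional mean is at most $W-(1-d)(W'-B\omega)\le b$.

We use the inequality $\mathbb E(X^+)^2\le((\mathbb EX)^+)^2+\operatorname{Var}X$. It gives $\mathbb ED_{t+1}^2\le\rho\,\mathbb ED_t^2+v_t$, where $v_t$ is the expected conditional variance of $\Delta_{t+1}$.

An agent contributes to this variance at most $w^2$ times its probability of changing state. It changes state at most $1+2dT\le3\theta T$ times in expectation. Therefore

$$\sum_t\mathbb ED_t^2\le\theta^{-1}\sum_tv_t\le3T\omega(W+W').$$

By Cauchy–Schwarz, the loss is at most $T\big(b+\sqrt{3\omega(W+W')}\big)$, which is at most $c_B\eta W_0T$. ∎

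**Lemma C.3.** *It is harmless to replace the remaining light agents by $O(\log T)$ agents.*

*Proof.* Take a class of total weight $W_*$, and put $W_0=\eta W_*$ and $\omega=\eta^3W_*$. Leave unchanged the at most $\eta^{-3}$ agents with $w>\omega$.

Sort the others by decreasing $w\delta$, and cut them into consecutive blocks of weight in $[W_0,W_0+\omega]$. Delete the remainder, whose weight is below $W_0$. Replace each block by $\eta^{-2}$ agents of weight $\omega$ whose value of $w\delta$ is the block's minimum. Their $\delta$ is no larger than that of the minimizer, so their transition probabilities are valid.

Apply Lemma C.2. Backward, each block simulates its replacement. Forward, the replacement of block $j$ simulates block $j+1$, and we give up the first block and the remainder. Over all classes, the loss is at most $c_B\eta C_1T$. ∎

### C.2 Heavy Agents

Let $Z=M^2T^4/\varepsilon$, and call an agent *exceptional* if $w>Z$. By (C.1), it starts bad and has $u_1\le T/w$. So the event that $U<u_1$ in some round has probability at most $T^2/w$. These events are independent across agents.

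We allow at most one exceptional agent to be good at a time, and discard any others. The loss is at most $\sum wT\cdot(T^2/w)\cdot MT^2/Z\le\varepsilon T$.

**Lemma C.4 (Rounding).** *It is harmless to round the other heavy agents to at most $N=\lceil\log n\rceil^8$ types $(w,u_0,u_1,d_0,d_1,s_0)$, all with $w\ge\lambda/2$ and $d_1\ge\varepsilon/(2T)$.*

*Proof.* Round $w,u_0,u_1$ down to powers of $1-\varepsilon$, and round birth probabilities below $\varepsilon/(MZT)$ to zero. The births removed in this way are worth at most $\varepsilon T$ in total.

Let $G=\ln(T/\varepsilon)$. Round each *hazard* $-\ln(1-d_a)$ up to the grid $(\varepsilon/T)(1+\varepsilon/G)^j$, $j\ge0$, or to $\infty$ if it exceeds $G$. This leaves $O(\log^7n)$ types and preserves $u_1\ge u_0$ and $d_1\le d_0$. Backward, it is imitated by discards.

Forward, use shadowing and condition on the virtual trajectory. A virtual spell is reproduced with probability at least $(1-\varepsilon)e^{-2\varepsilon}$ for as long as its accumulated hazard is at most $G$. A spell outlives that point with probability at most $e^{-G}=\varepsilon/T$. The expected reward beyond it is thus at most $\varepsilon w$, while every spell earns at least $w$. ∎

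Let $k_0=\lceil13/\lambda\rceil$. Fewer than $k_0$ rounded agents have $u_1\ge k_0(d_0+2/T)$. Otherwise, pulling a uniformly random one of $k_0$ such agents would earn at least $k_0\lambda T/12>T$, by Lemma A.1.

These agents and those from Lemma C.3 are called *named*. There are $O(\log T)$ of them. All other rounded agents are *anonymous*, and they satisfy $u_1=O(d_0)$.

**Lemma C.5.** *Anonymous agents satisfy the following bounds.*

1. *$\sum_mw^mu_0^m/d_0^m=O(1)$, and each agent has $wu_1/d_0=O(1)$.*
2. *For any $\nu\ge1$ agents of one type, $\alpha=\nu u_0+Bu_1$ satisfies $w\min\{1,\alpha/d_1\}=O(1)$.*
3. *A type with $\nu$ agents that start good has $\nu w/d_0=O(T)$. From any round and any states, its expected future reward is at most $T$.*

*Proof.* Each bound applies (C.1) to a simple policy, using $1/T=O(d_1)$.

For part 1, apply Lemma A.1 to never pulling, and to always pulling one agent.

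For part 2, pull one bad agent until some birth occurs. Then pull one newborn until it dies, discarding all others, and repeat. This is a chain with birth probability $\Omega(\min\{1,\alpha\})$ and death probability $d_1$.

For part 3, the passive initial spells earn at least $\nu w/(d_0+1/T)$. Any configuration of the type can be reached at time $0$ by discards. ∎

### C.3 Initial Spells

Let $\Lambda=N^3$ and $T_0=\lceil T/\sqrt\Lambda\rceil$. Consider an anonymous type with $\nu$ agents that start good. Let $\ell$ be the largest of $1,2,4,\dots$ with $\ell d_0\le\varepsilon$, or $\ell=1$ if there is none. Then $\varepsilon/2<\ell d_0\le1$. Put $\tau_0=\lfloor\ell/\Lambda^2\rfloor$.

We give the type a *release time* $\tau=O(\ell\log n)$ as follows.

- **If $\nu\le\Lambda$,** let $\tau=\tau_0$. Each agent becomes a type of its own and stays good until $\tau$.
- **If $\nu>\Lambda$,** let $\tau$ be the last time $\tau_0+j\ell$, $j\ge0$, at which $\mu:=\nu(1-d_0)^\tau\ge\Lambda/2$. Replace the type by three things:
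  - the constant reward $w\nu\sum_{t<\tau}(1-d_0)^t$;
  - a type of $\lfloor(1-\varepsilon)\mu\rfloor$ *one-shot* agents, which appear good at $\tau$ and have $u_0=u_1=0$;
  - a type of $\lfloor(1-\varepsilon)\nu\rfloor$ *late* agents, which keep the parameters but start bad.

**Lemma C.6 (Release).** *This change is harmless, provided that in the backward direction late agents stay bad through time $T_0$.*

*Proof.* If $\nu\le\Lambda$, an agent dies before $\tau$ with probability at most $\Lambda^{-2}$. By Lemma C.5(3), the total loss in either direction is at most $NT/\Lambda$.

Let $\nu>\Lambda$. Then $w/d_0=O(T/\Lambda)$, so $\tau<T_0=O(T/\sqrt\Lambda)$ and $\nu(1-d_0)^{T_0}\le1$.

Under a policy without discards, the number of agents in their initial spell at time $t$ is a $\mathrm{Bin}(\nu,(1-d_0)^t)$ variable plus a nonnegative excess. The mean excess obeys $e_{t+1}\le(1-d_0)e_t+Bd_0$, so it is at most $B$. By Chebyshev's and Markov's inequalities, with probability $1-O(1/\Lambda)$ the count lies in $(1\pm\varepsilon)\mu$ at time $\tau$ and is at most $\varepsilon\nu$ at time $T_0$. Discards can only lower the latter count.

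Forward, assume by Lemma 2.1 that the policy never discards. The constant falls short of the virtual initial-spell reward before $\tau$ by at most $Bw\tau=O(T\log n/\Lambda)$. Match the one-shot agents to a random subset of the virtual survivors at $\tau$. Let the late agents shadow the later spells of a random subset of the virtual agents. Outside the failure event, each virtual agent is matched in each role with probability at least $1-3\varepsilon$.

Backward, leave the real agents passive until $\tau$, and use survivors as the one-shot agents. From $T_0$ on, use agents whose initial spell has ended as the late agents.

In both directions, the failure events cost $O(NT/\Lambda)$ by Lemma C.5(3). ∎

Next we make deaths in initial spells occur only at scheduled times. A released agent, whether a singleton or a one-shot agent, is *fresh* until one of the following happens.

- **Adoption.** A pull on a fresh agent, from time $\tau$ on, adopts it with probability $1/\ell$ and otherwise has no effect. An adopted agent makes the usual pulled transition and is an ordinary agent from then on.
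- **A failed check.** Checks take place at the start of rounds $\tau+j\ell$, for $j\ge0$ if $\ell>1$ and for $j\ge1$ if $\ell=1$. A fresh agent fails a check with probability $1-(1-d_0)^\ell$, and then becomes an ordinary bad agent.

Fresh agents are good and earn $w$. The planner may not discard them.

**Lemma C.7 (Checks).** *This change is harmless.*

*Proof.* For $\ell=1$ the dynamics are unchanged. Let $\ell>1$, and call the rounds between two checks a *block*.

*Backward.* Leave the real agent passive until the virtual one is adopted. Decide the first check by a private coin, and fail a later check iff the real agent died in the preceding block. Given the virtual history, while the virtual agent is fresh the real one is good with probability at least $1-\varepsilon$. Once the virtual agent is no longer fresh, the real one shadows it.

*Forward.* Again assume that the virtual policy never discards. In each round, let an *alarm* ring independently with probability $d_0$. During its initial spell, the virtual agent dies only at alarms: surely if passive, and with probability $d_1/d_0$ if pulled.

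Couple the check that opens a block so that it fails iff the block contains an alarm. The simulator draws the alarm times after seeing the check, and hides them from the virtual policy. It tosses an adoption coin at every virtual pull. After adoption, the real agent moves with independent randomness until the block ends, and shadows from then on.

Condition on a virtual trajectory whose initial spell is still running at time $t$. Past passive rounds had no alarm, and every other round has one with probability at most $d_0$. The real agent is good at $t$ unless

1. an alarm rang at a pull before the adoption coin first succeeded;
2. an alarm rings in the rest of the block containing the earlier of $t$ and that success; or
3. the real agent dies between adoption and the end of that block.

Each event has probability at most $\ell d_0\le\varepsilon$. When the virtual initial spell ends, the real agent is no longer fresh, so all later spells are reproduced. ∎

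A *group* consists of the released agents with the same pair $(\ell,\tau)$. Let $L=\Theta(\log\log n)$, with a large enough constant. We add two rules.

- The check at $\tau+L\ell$ always fails.
- After $L^2$ adoptions in a group, its fresh agents may no longer be pulled.

Backward, these rules only add discards and restrict pulls. Forward, the expected number of agents of a type affected by the first rule is at most $\Lambda e^{-\varepsilon(L-1)/2}$. A group's fresh agents receive at most $BL\ell$ pulls, so by the Chernoff bound the second rule applies with probability at most $2^{-L^2}$.

By Lemma C.5(3) and $\ell\le1/d_0$,

$$\text{a group's expected future reward is at most }T\cdot\mathrm{polylog},\text{ from any state.}\tag{C.3}$$

There are polylog many types and groups, so both rules lose $o(T)$.

### C.4 Capping the Number of Good Agents

Call an anonymous agent *tracked* if it is good and is neither fresh nor awaiting release. An adoption that the agent survives now also counts as a birth.

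In the *capped instance*, the deaths of a round are resolved first, and then the births one at a time. The planner may discard tracked agents in between. A birth is *cancelled*, leaving an ordinary bad agent, if $h$ agents are already tracked. Births of late agents in rounds $t<T_0$ are also cancelled, as Lemma C.6 requires.

**Lemma C.8 (Cap).** *For a suitable $h=O(\log\log n)$, capping is harmless.*

*Proof.* Backward, cancellations are discards. Forward, run an optimal policy of the uncapped instance on virtual agents. By Lemma 2.1, applied once an agent is no longer fresh, we may assume that it discards no anonymous agent.

**Step 1: the cap is rarely reached.** Let $H_t$ be the number of tracked virtual agents, so $H_0=0$. Let $b_t^m$ be the conditional probability of a birth of agent $m$ in round $t$. At most $B$ agents are pulled, and $\max\{u_1,1/\ell\}=O(d_0)$. By Lemma C.5(1) and $w\ge\lambda/2$, there is a constant $C$ such that always

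$$\sum_mb_t^m/d_0^m\le C.$$

Fix $t\le T$ and put $A_k=\mathbb E\sum_{s\le t}\binom{H_s}k$. We claim that $A_{k+1}\le(B+C)A_k$.

In a set of $k+1$ agents tracked at time $s$, single out the youngest, breaking ties by index. Sets whose youngest member is pulled in round $s$ contribute at most $BA_k$.

Charge every other set to the birth of its youngest member $m$. Just after that birth, the other $k$ members are tracked. Given the past, this event is independent of the birth. The new spell has at most $1/d_0^m$ passive rounds in expectation. So these sets contribute at most $CA_k$, which proves the claim.

Thus $A_k\le(t+1)(B+C)^k$. Take $h=\lceil2(B+C)k\rceil$. Since $\binom hk\ge(h/k)^k$,

$$\sum_{s\le t}\Pr(H_s\ge h)\le(t+1)2^{-k}\qquad\text{for all }t\le T.\tag{C.4}$$

**Step 2: cancellations.** Let the real agents shadow the virtual ones, sharing checks and adoption coins. The cap cancels a birth of $m$ in round $t$ only if $h$ other virtual agents are tracked at time $t+1$. By conditional independence, the probability of this, given the past, is at most the birth probability of $m$ times that of $\{H_{t+1}\ge h\}$.

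When an adoption is cancelled, we give up that spell, at a cost of at most $T$. A type with fresh agents in round $t$ has $1/\ell=O(\log n/(t+1))$. Summing (C.4) over dyadic ranges bounds the total cost by $O(2^{-k}T\log^2n)$.

Apart from these spells, call an agent a *phantom* while it is virtually good but really bad. Only a cancelled birth creates a phantom. Phantoms occur only in singleton types and in types that start bad.

Fix such a type with $\nu$ agents, and let $\alpha=\nu u_0+Bu_1$. We may assume $\alpha>0$. Its expected number of cancelled births, other than adoptions, is at most $K:=\alpha b$. Here $b=2^{1-k}T$, increased by $T_0$ for a late type.

**Step 3: phantoms are soon replaced.** Good virtual agents of the type are interchangeable. So we may arrange that a phantom is pulled only when all really good agents of the type are pulled. In particular, no really good agent has a larger death probability than any phantom.

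Let $\Phi$ be the expected total number of rounds that the type's agents spend as phantoms. Then $\Phi\le K/d_1$, and the passive rounds contribute at most $K/d_0$.

Let $X$ be the expected number of rounds in which some phantom is pulled. In such a round, fewer than $B$ agents of the type are really good. So some really bad agent draws $U<u_a$ with probability at least

$$p=1-(1-u_1)(1-u_0)^{(\nu-B)^+}=\Omega(\min\{1,\alpha\}).$$

This birth is kept unless it is cancelled, or the agent is a phantom whose virtual spell ends in the same round. Each exception occurs at most $K$ times in expectation.

To count the rounds with a kept birth, let $Y_t$ be the number of really good agents of the type, truncated at $B$. Designate $Y_t$ of them, and let $D_t$ count their deaths in round $t$. Then

$$Y_{t+1}\ge Y_t-D_t+\mathbb I\{\text{a phantom is pulled and a birth is kept}\}.$$

Sum this over each maximal stretch of rounds in which a phantom exists. There are at most $K$ stretches in expectation, and $Y$ rises by at most $B$ over each. Within a stretch, the conditional mean of $D_t$ is at most $B$ times the death probability of a phantom. So the $D_t$ sum to at most $BK$ in expectation.

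Altogether $pX\le(2B+2)K$. At most $B$ phantoms are pulled in a round, so

$$\Phi\le\min\Big\{\frac K{d_1},\ \frac K{d_0}+BX\Big\}=O(b)\Big(\min\Big\{1,\frac\alpha{d_1}\Big\}+\frac\alpha{d_0}\Big).$$

Lemma C.5(1) and (2) now give $w\Phi=O(b)$.

There are $O(N\Lambda)$ types, of which at most $N$ are late. The total loss is

$$O\big(2^{-k}T(N\Lambda+\log^2n)+NT/\sqrt\Lambda\big).$$

This is $o(T)$ for a suitable $k=O(\log\log n)$. ∎

### C.5 Solving the Capped Instance

**Lemma C.9.** *The capped instance can be solved with small loss in polynomial time.*

*Proof.* Let the planner keep drawing checks privately for adopted agents. The *signal* of a group lists, for each of its types, how many agents have passed all checks so far. The signals are independent Markov chains that the policy does not affect. Each changes at no more than $L+1$ checks, and is deterministic outside the interval $[\tau,\tau+L\ell]$. We call the group *live* during this interval.

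A group that is live at time $t$ has $\Omega((t+1)/\log n)\le\ell\le(t+1)\Lambda^2$. This allows $O(L)$ values of $\ell$, each with at most $L+1$ values of $\tau$. So $O(L^2)$ groups are live at once.

Besides the signals, the state consists of a vector $y$ that records

- the states of the named agents, and the good exceptional agent, if any;
- the multiset of types of the tracked agents;
- for each live group, its number of adoptions and the types of adopted agents still counted in its signal.

Together with the signals, this determines the number of fresh, tracked and bad agents of every type. The number of values of $y$ at any time is at most

$$2^{O(\log T)}\,(M+1)\,\mathrm{polylog}^{\,h+O(L^4)}=n^{O(1)}.$$

There are $n^{O(1)}$ actions. Transitions can be resolved one agent at a time through polynomially many intermediate states. At a check, the update of $y$ given the new signal is hypergeometric. We process simultaneous checks one group at a time, and let $J=\mathrm{polylog}$ bound the total number of checks.

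Replace each signal by a sampled tree rooted at its current value. Every node has $Q$ independent samples of the next value as its children, and each check moves to a uniformly random child. For $Q=\mathrm{polylog}$, the live groups have $Q^{O(L^3)}=n^{o(1)}$ joint positions. So backward induction computes the optimal values $\hat V$ of this model in polynomial time.

Let $V$ be the true optimal value function. Just after a check of a group, $V$ lies between the optimal value without that group and the same value plus $T\cdot\mathrm{polylog}$, by (C.3). The lower end does not depend on the group's signal.

Apply Hoeffding's inequality, with a union bound over checks, vectors $y$ and joint positions. For a suitable $Q=\mathrm{polylog}$, with probability at least $1-1/n$, every average of $V$ over children is within $T/(J^2\log n)$ of its expectation. Backward induction then gives $|\hat V-V|\le T/(J\log n)$ throughout the sampled model.

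The policy builds new trees at the start and after every real check. It acts optimally for them until the next check. Between checks the model is exact, so each of the at most $J+1$ segments loses at most $2T/(J\log n)$ when the sampling succeeds. Sampling failures lose at most a $(J+1)/n$ fraction of the optimum. ∎

### C.6 Proof of Theorem 4.1

For problem (1), use Algorithm 1 if $B$ exceeds a constant depending on the target accuracy. Otherwise, run the policy of Lemma C.9 through the backward simulations. The total loss is at most $c_B\varepsilon T\le288c_B\varepsilon\,\mathrm{OPT}$, and we rescale $\varepsilon$.

Now suppose exactly $B$ pulls are required, and return to the original transition matrices. Swapping the names of the actions if necessary, assume $B\le M/2$. There are three cases.

1. **$M\ge B/\varepsilon$.** Choose $B$ agents uniformly at random and use them only to absorb spare pulls. Solve (1) on the others. Simulating the chosen agents privately shows that the optimum drops by at most an $\varepsilon$ fraction in expectation.
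2. **$M<B/\varepsilon$ and $B\le C\varepsilon^{-2}\log n$,** for a large constant $C$. Then $M=O(\log n)$, and exact dynamic programming takes polynomial time.
3. **Otherwise,** solve the LP with equality constraints. Set aside each agent independently with probability $2\varepsilon$, and let the others follow their LP policies. Condition on any one agent's trajectory. By Chernoff and union bounds, with probability at least $1-\varepsilon$, at least $3\varepsilon B$ agents are set aside and every round has between $(1-3\varepsilon)B$ and $B$ requests. The agents set aside absorb the spare pulls, and the reward is at least $(1-3\varepsilon)\mathrm{OPT}$. ∎

## D Technical Details in Section 5

A *Label Cover* instance consists of a bipartite graph $(V_1\cup V_2,E)$, an alphabet $\{1,\dots,A\}$, and a set of allowed label pairs for each edge. We use the following result.

**Theorem D.1 (Moshkovitz and Raz, 2010).** *For every constant $\delta>0$, a 3SAT formula of size $n$ can be mapped in polynomial time to a Label Cover instance of size $n^{1+o(1)}$, with $A$ depending only on $\delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most $\delta|E|$ edges.*

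### D.1 Construction

Create one agent for each edge and allowed label pair. Add one agent that starts *dead* and absorbs spare pulls. Let $M$ be the number of agents, and put

$$g=100M^3,\qquad q=\big\lceil\sqrt{|V_1|+|V_2|}\big\rceil,\qquad K=g^{4A+4}.$$

Give each vertex a distinct pair $(i,j)$ of an *epoch* $i$ and a *channel* $j\in[q]$. Vertices of $V_1$ use epochs $1,\dots,q$, and vertices of $V_2$ use epochs $q+1,\dots,2q$. For epochs $i$, channels $j$ and labels $a$, define

$$D_i=K^{2q+1}g^{6i},\qquad\rho_j=K^{-j},\qquad L_a=g^{4a},\qquad T=4gD_{2q}.$$

An agent passes through four phases: a wait and a test for its endpoint in $V_1$, then a wait and a test for its endpoint in $V_2$. For an endpoint with parameters $D,\rho,L$, the wait ends with probability $g^3/D$ per round, and the test ends with probability $1/D$ per round.

A test has three states and starts *idle*. In a round in which it does not end, it moves as follows.

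| State | Action | Transition |
|---|---|---|
| idle | either | becomes *ready* with probability $\rho/L$ (a *request*) |
| ready or busy | pulled (*served*) | becomes idle with probability $1/L$ (a *completion*), and *busy* otherwise |
| ready | passive | dies with probability $\beta=1/(g^2\rho^2D)$ |
| busy | passive | dies with probability $\beta'=g^2/(\rho^2D)$ |

An agent that finishes both tests has *won*. The states "won" and "dead" are absorbing. The state "won" has reward one, and all others have reward zero. There are $2\cdot4+2=10$ states.

The phase lengths can be drawn in advance. With probability at least $1-8M/g$, each is within a factor $g$ of its mean. We condition on any such lengths.

A test of epoch $i$ then starts in $[D_i/g^4,\,2D_i/g^2]$ and ends in $[D_i/g,\,2gD_i]$. So tests of different epochs never overlap. All tests of epoch $i$ share a window of at least $D_i/(2g)$ rounds. Each winner earns between $T/2$ and $T$.

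### D.2 Completeness and Soundness

**Lemma D.2.** *If some labeling satisfies all edges, then $\mathrm{OPT}\ge|E|T/4$.*

*Proof.* Serve only the $|E|$ agents that agree with the labeling. Among those that are ready or busy, serve one with the smallest $\rho$, preferring a busy one. At most one agent per channel is then busy at any time.

Fix an epoch, which lasts at most $2gD$ rounds. Write $\rho_x$ and $L_x$ for the parameters of agent $x$. Agent $x$ is served for at most $2gD\rho_x$ rounds in expectation. Whenever it is ready or busy, some agent $y$ with $\rho_y\le\rho_x$ is served. So its expected number of ready or busy rounds is $N_x\le2gDM\rho_x$.

Consider a round in which $x$ is ready or busy and another agent $y$ is served. Either their current requests were simultaneous, or one was made while the other was pending. Each such event is followed by at most $L_y$ expected rounds of service on $y$'s request. The expected number of these rounds is therefore at most

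$$L_y\Big(\frac{\rho_y}{L_y}N_x+\frac{\rho_x}{L_x}N_y+2gD\frac{\rho_x\rho_y}{L_xL_y}\Big)\le6MgD\rho_x\rho_y\max\{1,L_y/L_x\}.$$

If $x$ and $y$ share a channel, then $L_x=L_y$, and $x$ is ready in these rounds. We multiply by $\beta$. Otherwise $\rho_y\le\rho_x/K$ and $L_y/L_x\le K/g^4$, and we multiply by $\beta'$. In both cases, $x$ dies while $y$ is served with probability at most $6M/g$.

Sum over pairs and over the two tests, and undo the conditioning. All $|E|$ agents win with probability at least $1-(12M^3+8M)/g\ge1/2$. ∎

**Lemma D.3.** *Suppose two agents give different labels to one vertex. Under any policy, both win with conditional probability at most $54/g$.*

*Proof.* Call them $x$ and $y$, with $L_x\le L_y/g^4$. They share $\rho$ and $D$. Count only rounds of the common window that both agents start alive. Define the expected numbers

- $\sigma$ of these rounds;
- $S$ of rounds in which $y$ is served;
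- $U$ of unserved ready or busy rounds, summed over both agents;
- $Y$ of unserved busy rounds, summed over both agents.

There are at most two deaths, so

$$U\le2/\beta=2g^2\rho^2D,\qquad Y\le2/\beta'=2\rho^2D/g^2.$$

The requests of $y$ exceed its completions by at most one. Hence

$$(\rho/L_y)(\sigma-S-U)\le S/L_y+1.\tag{D.1}$$

Call it a *clash* when $y$ is busy and $x$ is ready or busy. In at least $S-U$ expected rounds, $y$ is served while $x$ is idle. Each such round starts a clash with probability at least $\rho/(2L_x)$.

Every clash except possibly the last ends in a completion. Either $x$ completes while $y$ is busy and unserved, or $y$ completes while $x$ is unserved. Hence

$$\frac{\rho}{2L_x}(S-U)\le\frac Y{L_x}+\frac U{L_y}+1.\tag{D.2}$$

By (D.1), $\rho\sigma\le2S+\rho U+L_y$. By (D.2), $\rho S\le\rho U+2Y+2U/g^4+2L_x$. Using $\rho\le g^{-4}$ and $L_y\le\rho^2D/g^2$, we obtain

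$$\rho^2\sigma\le7U/g^4+4Y+5L_y\le27\rho^2D/g^2.$$

The window has at least $D/(2g)$ rounds, so Markov's inequality gives the claim. ∎

### D.3 Proof of Theorem 5.1

By Lemma D.3, the winners have consistent labels except with probability $(8M+54M^2)/g\le1/M$. Consistent winners belong to distinct edges, all satisfied by one labeling.

For an unsatisfiable formula, therefore, $\mathrm{OPT}\le(\delta|E|+1)T\le2\delta|E|T$, where we may assume $|E|\ge1/\delta$. For a satisfiable formula, $\mathrm{OPT}\ge|E|T/4$ by Lemma D.2. Take $\delta=c/16$. All numbers in the construction have polynomially many bits, which proves part 2.

For part 1, note that

$$\log(MT)=O(q\log M)=n^{1/2+o(1)}.$$

The total reward is always at most $MT=O(|E|T)$. So a constant number of simulated runs of a $c$-approximate policy distinguishes the two cases with probability at least $2/3$. A policy with the stated running time would thus decide 3SAT in randomized time $\exp(n^{1-\zeta/2+o(1)})$. By the sparsification lemma (Impagliazzo et al., 2001), randomized ETH also excludes time subexponential in the number of clauses, which is a contradiction. ∎
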